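# A Short Proof of the Performance Bound for Markov Decision Problems with KL Control Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the performance bound of Abbasi-Yadkori, Bartlett, Chen and Malek (2015) for policies computed by convex optimization over log-linear value functions. The setting is a finite, loop-free total cost problem with Kullback–Leibler (KL) control cost, with value functions that are bounded above and vanish at the absorbing state. For the same range of penalty weights as in their theorem, the inequality $\log t\le t-1$ shows that the convex loss of each trajectory dominates the cost that the greedy policy pays on it. A single chain of inequalities then gives their bound, and a sharper signed version. The same argument gives their average cost bound for finite irreducible chains.

## 1. Introduction

In a Markov decision problem with KL control cost, the Bellman equation is linear in the exponentiated value function (Todorov, 2006). Abbasi-Yadkori et al. (2015) use this to search a low-dimensional family of value functions by minimizing a convex objective. Their main result, Theorem 1, compares the total cost of the resulting policy with that of every other policy in the family. Their Theorem 2 does the same for average cost.

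We give a shorter proof, with the same constants. Fix a trajectory and charge each transition its log-likelihood ratio against the passive dynamics, in addition to the state cost. For a greedy policy these charges telescope into a sum of logarithms. Bounding each logarithm by its tangent produces the penalty in the convex objective.

Section 2 states the total cost bound, for finite loop-free problems with terminal value zero. Section 3 states the average cost bound, for finite irreducible chains. The proofs are in Appendices A and B. Appendix C shows that the condition on the terminal value cannot simply be dropped.

### 1.1. Related Work

The only earlier proof that we know is the original one. We worked from the appendices of that paper and did not have its main text. The bounds we reprove are the final displays of its Appendices B and C, under the hypotheses used there.

We keep its outer steps: compare objective values, and apply Hölder's inequality to a difference of measures. The steps in between are simplified as follows.

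| Step | Original proof | This proof |
|---|---|---|
| Total cost of a greedy policy | Derive a recursion for the value error at every state, then unroll it | Add up identity (2) along one trajectory |
| Lower bound on the objective | Bound $LJ$ by Jensen's inequality, bound $\max(J,LJ)$, then apply a lower estimate for differences of exponentials | Apply $\log t\le t-1$ |
| Average cost of a greedy policy | Sum over matrix powers and take a Cesàro limit | Average (2) over one stationary transition |

The saving in the second row comes from keeping the sign of the Bellman residual. The original proof bounds its absolute value by the penalty, but the theorem needs only an upper bound on the residual itself.

The telescoping identity is not new. It is the logarithmic form of the weight formula for twisted Feynman–Kac models (Guarniero et al., 2017; Heng et al., 2020), and its zero-residual case is path consistency (Nachum et al., 2017). Its expectation is Lemma 3 of Abbasi-Yadkori et al. (2015), which we derive rather than assume. The stationary version is also classical; compare Puterman (1994, Section 8.4).

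One-sided Bellman residuals appear in the analysis of the smoothed linear program by Desai et al. (2012). Hansson and Wahlberg (2026) and Liu (2026) use errors summed along trajectories to analyze other algorithms. Our contribution is the shorter argument assembled from these standard ideas.

### 1.2. Notation

Let $\mathcal X$ be a finite state space, $P_0$ a transition matrix (the passive dynamics), and $q:\mathcal X\to\mathbb R$ a state cost. A policy is a transition matrix $P$ that vanishes wherever $P_0$ does. Its loss at $x$ is

$$
\ell(x,P)=\sum_{y:\,P(x,y)>0}P(x,y)\left[q(x)+\log\frac{P(x,y)}{P_0(x,y)}\right].
$$

We call the bracket the *realized cost* of the transition $x\to y$. Thus $\ell(x,P)$ is the conditional mean of the realized cost given $x$. The Bellman operator is

$$
(LJ)(x)=q(x)-\log\sum_yP_0(x,y)e^{-J(y)} .
$$

Let $\Psi\in\mathbb R^{|\mathcal X|\times d}$ be a feature matrix, and let $\mathcal W\subset\mathbb R^d$ be a set on which $\Psi w$ has positive entries. For $w\in\mathcal W$, define

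$$
V_w=\Psi w,\qquad J_w=-\log V_w,\qquad U_w(x)=e^{-q(x)}P_0(x,:)\Psi w=e^{-LJ_w(x)} .
$$

The greedy policy of $J_w$ is

$$
P_w(x,y)=\frac{e^{-q(x)}P_0(x,y)V_w(y)}{U_w(x)} . \tag{1}
$$

Taking logarithms gives its realized cost on any transition with $P_0(x,y)>0$:

$$
q(x)+\log\frac{P_w(x,y)}{P_0(x,y)}=LJ_w(x)-J_w(y). \tag{2}
$$

A point $\widehat w\in\mathcal W$ is *$\epsilon$-optimal* for an objective $c$ if $c(\widehat w)\le c(w)+\epsilon$ for all $w\in\mathcal W$.

## 2. Total Cost

Assume that $P_0$ has an absorbing state $z$ with $q(z)=0$, and no loops other than the self-loop at $z$. Fix a starting state $x_1$. Let $\mathcal T$ be the finite set of trajectories $T=(x_1,\dots,x_{n+1})$ that have positive probability under $P_0$ and end on first reaching $x_{n+1}=z$. Sums over $x\in T$ run over $x_1,\dots,x_n$. Including $z$ would change nothing, since its loss and its residuals are zero.

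Write $P(T)$ for the probability of $T$ under a policy $P$, and $\langle p,f\rangle=\sum_{T\in\mathcal T}p(T)f(T)$. The total cost of $P$ is

$$
J_P(x_1)=\sum_{T\in\mathcal T}P(T)\sum_{x\in T}\ell(x,P).
$$

By conditioning on the current state at each step, this is also the expected sum of the realized costs.

Along a trajectory, the signed Bellman residual and the penalty are

$$
S_w(T)=\sum_{x\in T}\bigl(LJ_w(x)-J_w(x)\bigr),\qquad
R_w(T)=\sum_{x\in T}\bigl|V_w(x)-U_w(x)\bigr| .
$$

For nonnegative weights $v$ on $\mathcal T$, such as a sampling distribution, the objective of Abbasi-Yadkori et al. is

$$
c(w)=J_w(x_1)+H\langle v,R_w\rangle . \tag{3}
$$

**Theorem 1.** *In the setting above, suppose that $q\le Q$, and that $\Psi w\ge g>0$ and $J_w(z)=0$ for all $w\in\mathcal W$. Let $H\ge e^{Q-\log g}$, and let $\widehat w$ be $\epsilon$-optimal for (3). Then every $w\in\mathcal W$ satisfies*

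$$
J_{P_{\widehat w}}(x_1)-J_{P_w}(x_1)\le
\epsilon+\langle P_{\widehat w}-v,S_{\widehat w}\rangle-\langle P_w,S_w\rangle+H\langle v,R_w\rangle . \tag{4}
$$

*In particular, with $l_w=\min(J_w,LJ_w)$,*

$$
\begin{aligned}
J_{P_{\widehat w}}(x_1)-J_{P_w}(x_1)\le\epsilon
&+\|P_{\widehat w}-v\|_1\max_{T\in\mathcal T}\sum_{x\in T}|J_{\widehat w}(x)-LJ_{\widehat w}(x)|\\
&+\sum_{T\in\mathcal T}P_w(T)\sum_{x\in T}|J_w(x)-LJ_w(x)|\\
&+H\sum_{T\in\mathcal T}v(T)\sum_{x\in T}e^{-l_w(x)}|J_w(x)-LJ_w(x)| .
\end{aligned}\tag{5}
$$

Inequality (5) is the original bound, with the norm taken over $\mathcal T$. The signed form (4) also allows residuals of opposite sign to cancel. The terminal condition $J_w(z)=0$ is used implicitly in the original proof, and (5) is false without it (Appendix C).

## 3. Average Cost

Now replace the assumptions of Section 2 by the assumption that $P_0$ is irreducible. By (1), each $P_w$ is then irreducible. It has a unique stationary distribution $\mu_w$, and its average cost is $\lambda_w=\sum_x\mu_w(x)\ell(x,P_w)$.

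Here $J_w$ serves as a differential value function, and we denote it by $h_w$. Given an estimate $b\in\mathbb R$ of the optimal average cost and nonnegative weights $v$ on $\mathcal X$, the objective is

$$
c(w)=v^\top\bigl|e^{-b}V_w-U_w\bigr| . \tag{6}
$$

We write $\odot$ for the entrywise product and $\|f\|_{1,m}=m^\top|f|$.

**Theorem 2.** *Let $P_0$ be irreducible and let $\widehat w$ be $\epsilon$-optimal for (6). Put $u_w=\max(Lh_w,h_w+b)$ and $l_w=\min(Lh_w,h_w+b)$. Then every $w\in\mathcal W$ satisfies*

$$
\begin{aligned}
\lambda_{\widehat w}-\lambda_w\le\epsilon+|b-\lambda_w|
&+\|e^{-u_{\widehat w}}\odot v-\mu_{\widehat w}\|_1\,\|Lh_{\widehat w}-h_{\widehat w}-b\|_\infty\\
&+\|Lh_w-h_w-b\|_{1,\,e^{-l_w}\odot v} .
\end{aligned}
$$

This is the original average cost bound. The original proof also assumes aperiodicity, which we do not use.

## 4. Conclusions

Both bounds follow from the one-transition identity (2) and the inequality $\log t\le t-1$. For total cost, (2) is summed along a trajectory. For average cost, it is averaged over a stationary transition.

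## A. Proofs of Section 2

*Proof of Theorem 1.* Let $w\in\mathcal W$. By (2) and $J_w(z)=0$, the realized costs of $P_w$ along a trajectory $T$ add up to

$$
\sum_{t=1}^n\bigl(LJ_w(x_t)-J_w(x_{t+1})\bigr)=J_w(x_1)+S_w(T). \tag{7}
$$

Hence $J_{P_w}(x_1)=J_w(x_1)+\langle P_w,S_w\rangle$. Since $U_w\ge e^{-Q}g\ge1/H$,

$$
LJ_w-J_w=\log\frac{V_w}{U_w}\le\frac{V_w-U_w}{U_w}\le H|V_w-U_w| ,
$$

so $S_w\le HR_w$. Both facts also hold for $\widehat w$, and therefore

$$
\begin{aligned}
J_{P_{\widehat w}}(x_1)-\langle P_{\widehat w}-v,S_{\widehat w}\rangle
&=J_{\widehat w}(x_1)+\langle v,S_{\widehat w}\rangle\\
&\le c(\widehat w)\le c(w)+\epsilon\\
&=J_{P_w}(x_1)-\langle P_w,S_w\rangle+H\langle v,R_w\rangle+\epsilon .
\end{aligned}
$$

This is (4). To obtain (5), bound the first two inner products in (4) by Hölder's inequality and the triangle inequality. For the third, apply

$$
|e^{-\alpha}-e^{-\beta}|=e^{-\min(\alpha,\beta)}\bigl(1-e^{-|\alpha-\beta|}\bigr)\le e^{-\min(\alpha,\beta)}|\alpha-\beta| \tag{8}
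$$

with $\alpha=J_w(x)$ and $\beta=LJ_w(x)$. The inequality in (8) is again $\log t\le t-1$, at $t=e^{-|\alpha-\beta|}$. □

## B. Proofs of Section 3

*Proof of Theorem 2.* Put $\delta=Lh_{\widehat w}-h_{\widehat w}-b$ and $m=e^{-u_{\widehat w}}\odot v$. Draw $x\sim\mu_{\widehat w}$ and $y\sim P_{\widehat w}(x,:)$. Then $y$ also has law $\mu_{\widehat w}$, so the expectation of (2) reads $\lambda_{\widehat w}=b+\mu_{\widehat w}^\top\delta$. Since $U_{\widehat w}\ge e^{-u_{\widehat w}}$, we have, entry by entry,

$$
\delta=\log\frac{e^{-b}V_{\widehat w}}{U_{\widehat w}}
\le\frac{e^{-b}V_{\widehat w}-U_{\widehat w}}{U_{\widehat w}}
\le e^{u_{\widehat w}}\bigl|e^{-b}V_{\widehat w}-U_{\widehat w}\bigr| .
$$

It follows that

$$
\lambda_{\widehat w}-b-(\mu_{\widehat w}-m)^\top\delta
=m^\top\delta\le c(\widehat w)\le c(w)+\epsilon
\le\|Lh_w-h_w-b\|_{1,\,e^{-l_w}\odot v}+\epsilon ,
$$

where the last step is (8) with $\alpha=h_w(x)+b$ and $\beta=Lh_w(x)$. To finish, use $(\mu_{\widehat w}-m)^\top\delta\le\|m-\mu_{\widehat w}\|_1\|\delta\|_\infty$ and $b\le\lambda_w+|b-\lambda_w|$. □

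## C. The Terminal Value

This appendix is not needed for the proofs. It explains the hypothesis $J_w(z)=0$ in Theorem 1.

Lemma 3 of Abbasi-Yadkori et al. (2015) equates $J_{P_J}(x_1)-J(x_1)$ with the expected sum of $LJ-J$ under the greedy policy $P_J$. Adding a constant to $J$ changes the first quantity but not the second, so that lemma presupposes a normalization. By (7), the correct one is $J(z)=0$.

For arbitrary terminal values, the right side of (7) becomes $J_w(x_1)-J_w(z)+S_w(T)$. The same proof then gives (4) and (5) with $J_w(z)-J_{\widehat w}(z)$ added to their right sides.

The following example shows that (5) can fail without such a term. Take three states $(x_1,a,z)$ with $q=0$, and let

$$
P_0(x_1,a)=P_0(x_1,z)=\tfrac12,\qquad P_0(a,z)=P_0(z,z)=1 .
$$

Let $\Psi=I$ and $\mathcal W=\{(1+s/2,\,1,\,1+s):0\le s\le1\}$, with $Q=0$ and $g=H=1$. Give the trajectories $(x_1,a,z)$ and $(x_1,z)$ the weights $v=(1/3,2/3)$.

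The objective is $-\log(1+s/2)+s/3$, which decreases on $[0,1]$. Its exact minimizer $\widehat w$ therefore has $s=1$, and by (1) the trajectory law of $P_{\widehat w}$ equals $v$. The point $w$ with $s=0$ has $J_w=LJ_w=0$ and total cost zero. With $\epsilon=0$, the right side of (5) is zero, while the left side is

$$
\tfrac13\log\tfrac23+\tfrac23\log\tfrac43=\tfrac13\log\tfrac{32}{27}>0 .
$$
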